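# ONE WEIGHT CONTROLS THE EXPRESSIVITY OF MULTI-MARGIN LINEAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $S$-membership separator labels $\mathbf x\in\mathbb R^n$ by testing whether $\mathbf w^T\mathbf x+b$ lies in a fixed set $S$. We ask whether $n$ weights acting together are more expressive than $n$ weights acting separately. At any fixed relative precision they essentially are not: for every $S$, the VC dimension is at most a constant times $n$ times that of a single weight, up to a necessary precision term. The same holds for the ordinary VC dimension when the endpoints of the margins lie on a geometric grid. For example, the classifier $\sin\ln|\mathbf w^T\mathbf x+b|\ge0$ has infinitely many margins and VC dimension $\Theta(n)$. The proofs rest on a geometric theorem: up to small relative error on most data points, linear models are covered by $e^{O(n)}$ models in which each point reads just one of $O(n)$ weights.

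## 1 INTRODUCTION

Lau et al. (2024), building on Lau et al. (2023), introduce $S$-membership separators to obtain closed decision regions from linear classifiers. They attribute expressivity to the number of margins (intervals) in $S$, with the sine classifier and its infinite VC dimension as the extreme case. However, the sine classifier already has infinite VC dimension with one weight and no bias. This suggests a different question. Once we know what $S$ can do with one weight, how much more can it do with $n$?

Existing tools say little here. For $s$ margins, counting cells gives VC dimension $O(n\log(s+1))$ (Goldberg & Jerrum, 1995), which is vacuous for $s=\infty$. For infinitely many margins in geometric progression, model theory gives finiteness for each $n$, with no rate (Günaydın & Hieronymi, 2011).

We give two answers, neither involving the number of margins or any norm. The first holds for every $S$ and counts labelings that survive a small relative perturbation of $\mathbf w^T\mathbf x+b$. The second counts all labelings and holds when the ratios of boundary points of $S$ are sparse. Some such condition is necessary. Both answers come from one covering theorem for linear subspaces.

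## 2 FROM ONE WEIGHT TO MANY

**Classification** Fix $S\subseteq\mathbb R$ and let $h_{\mathbf w,b}(\mathbf x)=\mathbf w^T\mathbf x+b$. The class of Lau et al. (2024) is

$$\mathcal H_S=\{\mathbb I_S\circ h_{\mathbf w,b},\ \mathbb I_{\mathbb R\setminus S}\circ h_{\mathbf w,b}:\ \mathbf w\in\mathbb R^n,\ b\in\mathbb R\}.\tag{1}$$

Write $z\approx_\gamma z'$ if $z=e^tz'$ for some $|t|\le\gamma$. Call $z$ *$\gamma$-stable* if $\mathbb I_S(z')=\mathbb I_S(z)$ whenever $z'\approx_\gamma z$. Define $VCdim_\gamma(\mathcal H_S)$ like the VC dimension, but require each labeling to be realized with $\gamma$-stable values $h_{\mathbf w,b}(\mathbf x)$. Then $\gamma=0$ gives the ordinary VC dimension. Stability places no bound on weights or data: for halfspaces, every value is stable.

Let $d_\gamma(S)$ be the same quantity for the *one-weight class* $\{x\mapsto\mathbb I_S(wx):w\in\mathbb R\}$ on the line. Throughout, $n\ge1$, and $C$ and all implied constants are absolute.

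**Expressivity** Our first result makes no assumption on $S$.

**Theorem 2.1.** *For every $S\subseteq\mathbb R$ and $0<\gamma\le1$,*
$$n\,d_\gamma(S)\le VCdim_\gamma(\mathcal H_S)\le Cn\big(d_{\gamma/2}(S)+\log(2/\gamma)\big).$$

So either $VCdim_\gamma(\mathcal H_S)$ grows at most linearly in $n$ for every $\gamma>0$, or a single weight already makes it infinite for some $\gamma>0$.

To treat $\gamma=0$, let $k(S)$ be the supremum over $t>0$ of the number of distinct ratios $|\beta/\beta'|$ in $[t,2t)$, where $\beta,\beta'$ range over the nonzero boundary points of $S$. For instance, any nonempty union of intervals $[2^j,2^{j+1}]$, $j\in\mathbb Z$, has $k(S)\le1$.

**Theorem 2.2.** *If $k(S)<\infty$, then*
$$n\,d_0(S)\le VCdim(\mathcal H_S)\le Cn\big(d_0(S)+\log(2+k(S))\big).$$

**Corollary 2.3.**

1. *If $S=\bigcup_{0\le j<s}[4^{-j},2\cdot4^{-j}]$, then $VCdim(\mathcal H_S)=\Theta(n)$, uniformly in $s\in\{1,2,\dots,\infty\}$.*
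2. *If $S=\{z\ne0:\sin(\theta\ln|z|)\ge0\}$ with $\theta>0$, then $VCdim(\mathcal H_S)=\Theta(n\log(2+\theta))$.*
3. *If $S=\{z\ge1:\sin((\ln z)^\alpha)\ge0\}$ with $\alpha>0$, then $VCdim(\mathcal H_S)$ is $\Theta(n)$ for $\alpha=1$ and infinite for every other $\alpha$.*

Table 1: Ordinary VC dimension of $\mathcal H_S$, compared with the best earlier upper bounds we know.

| Set $S$ | Earlier | This paper |
|---|---|---|
| Corollary 2.3(1), $s<\infty$ | $O(n\log(s+1))$ | $\Theta(n)$ |
| Corollary 2.3(1), $s=\infty$ | finite | $\Theta(n)$ |
| Corollary 2.3(2) | finite | $\Theta(n\log(2+\theta))$ |
| Any nonempty union of intervals $[2^j,2^{j+1}]$ | none | $\Theta(n\,d_0(S))$ |

The sets in part 2 show that the logarithmic terms in both theorems are necessary (Appendix B.2). The hypothesis on ratios cannot be replaced by sparsity of the boundary itself: there is a set with at most one point in each $[t,2t)$ for which $d_0(S)\le2$ and $VCdim(\mathcal H_S)=\infty$ (Appendix B.3).

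Corollary 2.2 of Lau et al. (2024) states the lower bound $2n+2+s$ for $s$ margins. Its proof moves the margins to suit the labeling, so it concerns learnable offsets. For fixed $S$, as in Eq. 1, part 1 rules out every lower bound that tends to infinity with $s$.

**Geometry** The lower bounds come from *one-hot* data, in which each point has a single nonzero feature. The outputs of linear models without bias on $m$ such points form a *one-hot subspace of width $N$*,
$$\{(c_iz_{g(i)})_{i\in[m]}:z\in\mathbb R^N\},\qquad g:[m]\to[N],\quad c_i\ne0.$$
The upper bounds hold because arbitrary data behave almost like one-hot data. Call a vector *nowhere zero* if none of its coordinates vanishes.

**Theorem 2.4.** *Let $V\subseteq\mathbb R^m$ be a subspace of dimension $r\ge1$ and let $0<\varepsilon\le1/2$. There are at most $\exp(Cr\varepsilon^{-2}\log(1/\varepsilon))$ one-hot subspaces, each of width at most $Cr/\varepsilon^2$, with the following property. For every nowhere zero $v\in V$, one of them contains a vector $y$ such that $v_i\approx_\varepsilon y_i$ for all but $\varepsilon m$ indices $i$.*

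These bounds depend neither on $m$ nor on how many orders of magnitude the coordinates of $v$ span. In the proof (Appendix C), we sort the vectors into few types. Within a type, most points of high leverage move in proportion to a partner from a small sample. Most other points can be reproduced by a subspace of dimension at most $3r/4$. We recurse on that subspace, and the costs decay geometrically.

## 3 CONCLUSION

At fixed relative precision, the expressivity of an $S$-membership separator is controlled by its one-weight class. For margins with endpoints on a geometric grid, this also holds at infinite precision. In particular, a bounded $S$ with infinitely many margins can have the VC dimension of halfspaces, up to a constant factor. We have not characterized all $S$ whose ordinary VC dimension is linear in $n$.

## A BACKGROUND ON VC THEORY

We use four standard facts.

**(F1)** A class of VC dimension at most $d$ induces at most $\binom m{\le d}$ patterns on $m$ points. For $0<d\le m$ we have $\binom m{\le d}\le(em/d)^d$, and this bound increases with $d$ (Shalev-Shwartz & Ben-David, 2014).

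**(F2)** For $T\ge R$, a family of at most $T$ linear forms on a space of dimension at most $R$ has at most $(2eT/R)^R$ sign vectors, with signs in $\{-,0,+\}$. This follows from the face count for hyperplane arrangements (Edelsbrunner, 1987).

**(F3)** Suppose a class has $R$ real parameters, and each point is labeled by a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in those parameters. Then its VC dimension is $O(R)$ (Goldberg & Jerrum, 1995).

**(F4)** Let $X_1,\dots,X_M$ be independent random points of a finite set, and let $\mathcal A$ be a family of subsets with VC dimension at most $d$, where $d\ge1$. Then
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_l\big(\mathbb I_A(X_l)-\mathbb P(X_l\in A)\big)\Big|\le C\sqrt{dM}.$$
See Vershynin (2018, Section 8.3). The proof, by symmetrization and chaining, does not need identical distributions.

## B PROOFS OF THE VC DIMENSION BOUNDS

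Here we assume Theorem 2.4, which is proved independently in Appendix C.

### B.1 THEOREMS 2.1 AND 2.2

We prove both at once, taking $\gamma=0$ for Theorem 2.2.

**Lower bound** Suppose one weight shatters $t_1,\dots,t_d$ with $\gamma$-stable values. These numbers are nonzero. The $nd$ points $t_l\mathbf e_j$ are then shattered with $\gamma$-stable values, by setting $b=0$ and choosing each $w_j$ separately.

**Reduction to one-hot data** Put $d=d_{\gamma/2}(S)$, which we may assume finite. Suppose $\mathbf x_1,\dots,\mathbf x_m$ are shattered with $\gamma$-stable values. The vectors $(h_{\mathbf w,b}(\mathbf x_i))_i$ form a subspace $V$ of dimension at most $n+1$. Allowing for label flipping, there are $2^{m-1}$ vectors $v\in V$ with $\gamma$-stable coordinates and distinct patterns $(\mathbb I_S(v_i))_i$. We count these vectors.

Choose an integer $N=O(n)$, with $N\ge n+1$, such that Theorem 2.4 with $\varepsilon=1/10$ and $r\le n+1$ gives at most $2^N$ subspaces of width $N$. Put $K=N(d+2)$. We may assume $m\ge300K$, since otherwise we are done. For each $v$, record:

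1. Its zero set. This set is determined by a maximal independent subset of its coordinate functionals, so there are at most $\binom m{\le N}$ choices.
2. A one-hot subspace $(c,g)$ approximating $v$, from Theorem 2.4 applied to the restriction of $V$ to the other coordinates. There are at most $2^N$ choices.
3. The at most $m/10$ exceptional indices and their labels. By (F1), there are at most $(20e)^{m/10}\le2^{0.6m}$ choices.

Let $I$ be the set of indices that are neither zero nor exceptional. The record determines all labels outside $I$. To each $v$ we attach a vector $z\in\mathbb R^N$ with $v_i\approx_1c_iz_{g(i)}$ for $i\in I$. In particular, $z_{g(i)}\ne0$ for $i\in I$.

**Claim.** *After recording at most $\binom m{\le N}$ further choices, and possibly rescaling coordinates of $z$, there are sets $T_i$ $(i\in I)$ that depend only on the record and have the following properties.*

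- *They have size at most $\kappa$, where $\kappa=5/\gamma$ if $\gamma>0$ and $\kappa=6k(S)$ if $\gamma=0$.*
- *Let $(v,z)$ and $(v^*,z^*)$ have the same record, and put $\rho_i=v_i^*/z^*_{g(i)}$. Suppose $v_i/z_{g(i)}-\tau$ and $\rho_i-\tau$ have the same sign for every $\tau\in T_i$. Then $\rho_iz_{g(i)}$ is $\gamma/2$-stable and has the same label as $v_i$.*

*Proof for $\gamma>0$.* Take $T_i=\{c_ie^{l\gamma/2}:l\in\mathbb Z,\ |l|\le2/\gamma\}$. Both $v_i/z_{g(i)}$ and $\rho_i$ are $\approx_1c_i$, so equal signs give $\rho_iz_{g(i)}\approx_{\gamma/2}v_i$. The conclusion follows because $v_i$ is $\gamma$-stable.

*Proof for $\gamma=0$.* Call $j\in[N]$ *active* if there are $l\in I$ and $\beta\in\partial S$ with $g(l)=j$ and $\beta\approx_1c_lz_j$. Choose one such pair $(l,\beta)$ for each active $j$, and record the set of chosen indices $l$.

For active $j$, replace $z_j$ by $\beta$, and replace $c_i$ by $c_i/c_l$ whenever $g(i)=j$. Now $v_i\approx_2c_iz_j$, and the new $c_i$ depend only on the record. Let $T_i$ consist of the ratios $\tau$ of nonzero boundary points with $\tau\approx_2c_i$. Since $e^4<2^6$, we have $|T_i|\le6k(S)$. The interval $\{u:u\approx_2c_iz_j\}$ contains both $v_i$ and $\rho_iz_j$. Every boundary point in this interval lies in $z_jT_i$, because $z_j$ is itself a boundary point. So $v_i$ and $\rho_iz_j$ either coincide or span a closed segment disjoint from $\partial S$. In both cases their labels agree.

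For inactive $j=g(i)$, take $T_i=\emptyset$. The interval $\{u:u\approx_1c_iz_j\}$ contains both numbers and is disjoint from $\partial S$, so again their labels agree. ∎

**Counting** The signs in the Claim are determined by the signs of the linear forms $z_j$ and $v_i-\tau z_{g(i)}$ on $V\times\mathbb R^N$. There are at most $(\kappa+1)m$ forms in at most $2N$ variables. By (F2), they have at most $(e(\kappa+1)m/N)^{2N}$ sign vectors.

Fix a record and a sign vector, and define $\rho_i$ from one pair $(v^*,z^*)$ that has them. By the Claim, every pattern with this record and sign vector equals $(\mathbb I_S(\rho_iz_{g(i)}))_i$ on $I$, with $\gamma/2$-stable values. A subset of $I$ shattered by these patterns therefore meets each fiber of $g$ in at most $d$ indices. So these patterns have VC dimension at most $Nd\le K$, and there are at most $(em/K)^K$ of them.

Multiplying the counts and using $(em/N)^N\le(em/K)^K$ gives
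$$2^{m-1}\le2^{N+0.6m}(\kappa+1)^{2N}(em/K)^{5K}.$$
For $m\ge300K$, the last factor is at most $2^{0.2m}$. Hence $0.2m\le1+N+2N\log_2(\kappa+1)$, which proves both upper bounds. ∎

### B.2 COROLLARY 2.3

**Upper bounds** Let $S_\theta$ be the set in part 2. For $wx\ne0$,
$$\sin(\theta\ln|wx|)=p\cos(\theta\ln|x|)+q\sin(\theta\ln|x|),$$
where $p,q$ depend only on $w$ and $\theta$. Treating $(w,p,q)$ as free parameters, (F3) gives $d_0(S)=O(1)$ whenever $S$ is the intersection of $S_\theta$ with an interval. This covers part 1 (with $\theta=\pi/\ln2$), part 2, and part 3 with $\alpha=1$. The boundary ratios are integer powers of $e^{\pi/\theta}$, so $k(S)\le1+\theta$. Also $d_0(S)\ge1$. Theorem 2.2 now gives all the upper bounds, and the lower bound $n$.

**Lower bound in part 2** We use the classical shattering argument for sines. For any signs $\sigma_0,\dots,\sigma_{p-1}$, there is $\omega\in(0,2\pi)$ with
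$$\sigma_l\sin(4^l\omega)\ge1/2\qquad(0\le l<p).\tag{2}$$
Indeed, the set $\{\sigma\sin\ge1/2\}$ consists of intervals of length $2\pi/3$ repeating with period $2\pi$. Multiplying one by 4 gives an interval of length $8\pi/3$, which contains a whole such interval for either sign. Induction gives Eq. 2.

Let $\theta\ge16^{p+1}$, and consider the $np$ points $4^l\mathbf e_j$. Take $b=1$ and $w_j=\omega_j/\theta$, with each $\omega_j$ chosen by Eq. 2. Then
$$|\theta\ln(1+4^l\omega_j/\theta)-4^l\omega_j|\le(4^l\omega_j)^2/(2\theta)<1/4.$$
So the points are shattered, even with $\gamma$-stable values for $\gamma=1/(4\theta)$. This proves part 2. Since $d_0(S_\theta)=O(1)$, it also shows that the logarithmic terms in Theorems 2.1 and 2.2 are necessary.

**Part 3 with $\alpha\ne1$** It suffices to take $n=1$. Put $\phi(z)=(\ln z)^\alpha$, fix $p$, and choose $\omega$ by Eq. 2 for each labeling.

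If $\alpha>1$, use the points $4^l$. Let $b\to\infty$ with $\phi(b)\in2\pi\mathbb Z$, and set $w=\omega/\phi'(b)$. Then $w/b\to0$, so the mean value theorem gives $\phi(b+4^lw)-\phi(b)\to4^l\omega$.

If $\alpha<1$, use the points $e^{4^lT}$, with $b=0$ and $w=e^u$. Here $u$ is the least number with $u\ge(\alpha T/\omega)^{1/(1-\alpha)}$ and $u^\alpha\in2\pi\mathbb Z$. As $T\to\infty$, we have $T/u\to0$ and $\alpha Tu^{\alpha-1}\to\omega$. Hence $(u+4^lT)^\alpha-u^\alpha\to4^l\omega$, and one large $T$ serves all $2^p$ labelings.

In both cases $p$ points are shattered, and $p$ is arbitrary. ∎

### B.3 A SPARSE BOUNDARY IS NOT ENOUGH

Enumerate the nonempty finite sets $A\subset\mathbb N$. Choose numbers $\lambda_A>0$ and $\beta_A\in(0,1)$, jointly algebraically independent over $\mathbb Q$, and let
$$S=\bigcup_A\{\lambda_A(4^i+\beta_A):i\in A\}.$$
If $\lambda_A$ grows fast enough along the enumeration, consecutive elements of $S$ have ratio at least 2.

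With $w=\lambda_A$ and $b=\lambda_A\beta_A$, the point $4^i$ is positive exactly when $i\in A$. So $VCdim(\mathcal H_S)=\infty$, already for $n=1$.

By algebraic independence and unique factorization, the ratio of two distinct elements of $S$ determines both elements. Thus, without a bias, at most one weight makes two given distinct points positive. Shattering three points requires two such weights, so $d_0(S)\le2$.

## C PROOF OF THE ONE-HOT COVERING THEOREM

### C.1 REMOVING A QUARTER OF THE DIMENSION

Let $C_0$ be a sufficiently large absolute constant.

**Lemma C.1.** *Let $V\subseteq\mathbb R^I$ have dimension $r\ge1$, where $|I|=m$. Let $0<\varepsilon\le1/4$ and $M=\lceil C_0r/\varepsilon^2\rceil$. There is a list of at most $\varepsilon^{-CM}$ triples $(P,L,U)$, in which*

- *$P\subseteq I$, and $L\subseteq\mathbb R^P$ is a one-hot subspace of width at most $M$;*
- *$U\subseteq\mathbb R^{I\setminus P}$ is a subspace of dimension at most $3r/4$ that contains a nowhere zero vector.*

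*For every nowhere zero $v'\in V$, there are a triple on the list, a vector $y\in L$ and a nowhere zero $u\in U$ such that $v'_i\approx_{3\varepsilon}(y,u)_i$ for all but $31\varepsilon m$ indices.*

The empty vector counts as nowhere zero.

*Proof.* If $m\le M$, take $P=I$ and $L=\mathbb R^I$. So assume $m>M$. Write $V=\{(\langle w,a_i\rangle)_i:w\in\mathbb R^r\}$, where the $a_i$ span $\mathbb R^r$. Set
$$\delta=\frac{\varepsilon^2r}{7M},\qquad\lambda=\delta\varepsilon^2,\qquad\eta=\frac{\varepsilon\lambda^2}2,\qquad t=\lceil\eta^{-2}\rceil.$$
Note that $t+1\le\varepsilon^{-C}$.

**Step 1: one sample for all vectors.** Let $\mathcal A$ consist of the sets
$$\{i:(y_iv'_i-y'_iv_i)^2>(v_iv'_i)^2\},\qquad y,y',v,v'\in V.$$
By (F3), $\mathcal A$ has VC dimension $O(r)$. Draw $M-r$ indices independently and uniformly, and append $r$ indices whose $a_i$ form a basis. Since $r+C\sqrt{rM}\le\varepsilon M$, (F4) gives an outcome $J$ with
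$$|A|/m\le|A\cap J|/M+\varepsilon\qquad\text{for all }A\in\mathcal A.\tag{3}$$
We fix this multiset $J$ and count its elements with multiplicity.

Let $v,v'\in V$ be nowhere zero, and let $Q,Q'$ be matrices of equal size with $r$ columns. Put $s_i=Qa_i/v_i-Q'a_i/v'_i$. We claim that
$$\sum_{j\in J}\|s_j\|^2\le\varepsilon\lambda^2M\quad\Longrightarrow\quad|\{i\in I:\|s_i\|>\lambda\}|\le7\varepsilon m.\tag{4}$$
For a standard Gaussian vector $G$, the set $A=\{i:|\langle G,s_i\rangle|>\lambda\}$ belongs to $\mathcal A$. Chebyshev's inequality gives $\mathbb E|A\cap J|\le\varepsilon M$, so $\mathbb E|A|\le2\varepsilon m$ by Eq. 3. Each $i$ with $\|s_i\|>\lambda$ lies in $A$ with probability greater than $0.3$. This proves Eq. 4.

**Step 2: vectors of the same type give nearby frames.** Define
$$Z(p)=\det\sum_{j\in J}p_ja_ja_j^T,\qquad\Sigma(v,v')=\sum_{j\in J}\frac{a_ja_j^T}{v_jv'_j}.$$
By the Cauchy–Binet formula, $Z$ has nonnegative coefficients and degree at most one in each of its $M$ variables. So $Z^t$ has at most $(t+1)^M$ terms, all with nonnegative coefficients.

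The *type* of a nowhere zero $v\in V$ consists of its signs on $J$, together with a term of $Z^t$ that is largest at $p_j=v_j^{-2}$, with ties broken in a fixed order. There are at most $2^M(t+1)^M$ types.

Let $v,v'$ have the same type. Then $v_jv'_j>0$ on $J$, so $\Sigma(v,v')$ is positive definite. The value of their common term at $p_j=1/(v_jv'_j)$ is the geometric mean of its values at $p_j=v_j^{-2}$ and at $p_j=(v'_j)^{-2}$. At each of those two points, the term is at least a $(t+1)^{-M}$ fraction of $Z^t$. Taking $t$-th roots and using $\ln(t+1)/t\le t^{-1/2}\le\eta$, we get
$$\det\Sigma(v,v')\ge e^{-\eta M}\sqrt{\det\Sigma(v,v)\det\Sigma(v',v')}.\tag{5}$$

Now fix a type and a reference vector $v$ of that type. Change coordinates in $\mathbb R^r$ so that $\Sigma(v,v)=\mathrm{Id}$, which preserves $V$ and Eq. 5. For any $v'$ of this type, put
$$B=\Sigma(v',v')^{-1/2},\qquad\xi_i=a_i/v_i,\qquad\xi'_i=Ba_i/v'_i,\qquad f_i=\xi'_i-\xi_i.$$
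Then
$$\sum_{j\in J}\xi_j\xi_j^T=\sum_{j\in J}\xi'_j(\xi'_j)^T=\mathrm{Id}.\tag{6}$$
The matrix $B\Sigma(v,v')$ is a product of two positive definite matrices, so its eigenvalues are positive. Its determinant is at least $e^{-\eta M}$ by Eq. 5. The AM–GM inequality gives
$$\sum_{j\in J}\|f_j\|^2=2r-2\operatorname{tr}\big(B\Sigma(v,v')\big)\le2r(1-e^{-\eta M/r})\le\varepsilon\lambda^2M.\tag{7}$$

Call $i\in I$ *regular* for $v'$ if
$$\|f_i\|\le\lambda\qquad\text{and}\qquad\sum_{j\in J}\langle\xi_i,f_j\rangle^2\le\lambda^2.$$
Apply Eq. 4 twice: first with $Q=\mathrm{Id}$ and $Q'=B$, then with $Q$ having rows $f_j^T$ $(j\in J)$ and $Q'=0$. In both cases the sum in the hypothesis equals the left side of Eq. 7, using Eq. 6 for the second. So at most $14\varepsilon m$ indices are not regular.

**Step 3: points of high leverage follow a partner.** Let $P=\{i:\|\xi_i\|\ge\delta\}$. For each $i\in P$, independently choose a partner $g(i)\in J$ with
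$$\mathbb P(g(i)=j)=\langle\xi_i,\xi_j\rangle^2/\|\xi_i\|^2.$$
These probabilities sum to one by Eq. 6. Neither they nor $P$ depend on $v'$.

Put $D_i=v'_i/v_i$ and $\Delta_{ij}=|D_i-D_j|/\max(|D_i|,|D_j|)$. Since $B$ is symmetric and $B\xi_i=D_i(\xi_i+f_i)$,
$$(D_i-D_j)\langle\xi_i,\xi_j\rangle=D_j\langle\xi_i,f_j\rangle-D_i\langle f_i,\xi_j\rangle.$$
For regular $i$, this identity and Eq. 6 give
$$\sum_{j\in J}\Delta_{ij}^2\langle\xi_i,\xi_j\rangle^2\le2\sum_{j\in J}\langle\xi_i,f_j\rangle^2+2\|f_i\|^2\le4\lambda^2.$$
So for regular $i\in P$, Markov's inequality gives
$$\mathbb P(\Delta_{i,g(i)}>\varepsilon)\le\frac{4\lambda^2}{\varepsilon^2\delta^2}=4\varepsilon^2\le\varepsilon.$$
Thus, for each $v'$ of the type, the expected number of $i\in P$ with $\Delta_{i,g(i)}>\varepsilon$ is at most $15\varepsilon m$.

As $v'$ varies, the sets $\{(i,j):\Delta_{ij}>\varepsilon\}$ are defined by two quadratic inequalities in $v'$. They therefore have VC dimension $O(r)$. Apply (F4) to the independent points $(i,g(i))$, noting that $C\sqrt{rm}\le\varepsilon m$ because $m>M$. We obtain a single map $g$ such that, for every $v'$ of the type, at most $16\varepsilon m$ indices $i\in P$ have $\Delta_{i,g(i)}>\varepsilon$.

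At every other $i\in P$ we have $D_i\approx_{2\varepsilon}D_{g(i)}$, that is, $v'_i\approx_{2\varepsilon}v_iD_{g(i)}$. So we take
$$L=\{(v_iz_{g(i)})_{i\in P}:z\in\mathbb R^J\}.$$

**Step 4: points of low leverage need fewer dimensions.** Fix $v'$ of the type, and let $E$ be the set of regular indices outside $P$. For $i\in E$ we have $\|\xi'_i\|\le2\delta$, so $\sum_{i\in E}\xi'_i(\xi'_i)^T$ has trace at most $4\delta^2m$. Let $H$ be the span of its eigenvectors with eigenvalue at most $8\delta^2m/r$. Then $\dim H>r/2$.

Put $q_i(\zeta)=1+\langle\zeta,\xi'_i\rangle$, and consider the polytope
$$\{\zeta\in H:\ 0\le q_j(\zeta)\le4M/r\ \text{ for all }j\in J\}.$$
It contains $0$ and is bounded by Eq. 6. Choose a vertex $\zeta$ minimizing $\sum_{j\in J}q_j(\zeta)$. This sum is at most $M$, so at most $r/4$ of the upper constraints are tight. A vertex has $\dim H>r/2$ linearly independent tight constraints. Hence $q_j(\zeta)=0$ on a set $J_0\subseteq J$ of more than $r/4$ indices whose $a_j$ are linearly independent.

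Define
$$u_i=v'_iq_i(\zeta)=v'_i+\langle B\zeta,a_i\rangle.$$
Then $u$ lies in the subspace of $V$ that vanishes on $J_0$, which has dimension less than $3r/4$. Let $U$ be the restriction of this subspace to $I\setminus P$. For a given type, $U$ depends only on $J_0$, so there are at most $2^M$ possibilities.

It remains to compare $u$ with $v'$. By Eq. 6 and the constraints,
$$\|\zeta\|^2=\sum_{j\in J}(q_j(\zeta)-1)^2\le\frac{4M}r\sum_{j\in J}q_j(\zeta)+M\le\frac{5M^2}r.$$
Since $\zeta\in H$,
$$\sum_{i\in E}(q_i(\zeta)-1)^2\le\frac{8\delta^2m}r\cdot\frac{5M^2}r\le\varepsilon^4m.$$
So all but $\varepsilon^2m$ indices $i\in E$ satisfy $|q_i(\zeta)-1|\le\varepsilon$, and hence $u_i\approx_{2\varepsilon}v'_i$.

Steps 3 and 4 together leave at most $16\varepsilon m+14\varepsilon m+\varepsilon^2m\le31\varepsilon m$ exceptional indices. An index at which all of $U$ vanishes is already exceptional, so we move it into $P$ and give it an arbitrary partner. The nowhere zero vectors are then dense in $U$. Perturbing $u$ makes it nowhere zero, at the cost of replacing $2\varepsilon$ by $3\varepsilon$. Finally, the number of triples is at most $4^M(t+1)^M\le\varepsilon^{-CM}$. ∎

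### C.2 PROOF OF THEOREM 2.4

Put $\varepsilon_l=\varepsilon/(62(l+1)^2)$ for $l\ge0$, so that $\sum_l31\varepsilon_l\le\varepsilon$. Apply Lemma C.1 to $V$ with $\varepsilon_0$, then to each resulting $U$ with $\varepsilon_1$, and so on. The dimension at depth $l$ is at most $(3/4)^lr$. A branch stops when its dimension is zero. No coordinates then remain, because $U$ contains a nowhere zero vector.

Along a branch, the sets $P$ partition $[m]$. The direct sum of the spaces $L$ is thus a one-hot subspace, of width at most
$$C\sum_l(3/4)^lr\,\varepsilon_l^{-2}=O(r/\varepsilon^2).$$
The logarithm of the number of branches is at most
$$C\sum_l(3/4)^lr\,\varepsilon_l^{-2}\log(1/\varepsilon_l)=O\big(r\varepsilon^{-2}\log(1/\varepsilon)\big).$$

Given a nowhere zero $v\in V$, follow the branch supplied by the lemma, passing the vector $u$ to the next depth each time. At most $\sum_l31\varepsilon_lm\le\varepsilon m$ indices are exceptional at some depth. At every other index, the logarithmic errors sum to at most $\sum_l3\varepsilon_l\le\varepsilon$. ∎

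## D RELATED WORKS

**Classifiers with many margins** Olafsson & Abu-Mostafa (1988) and Anthony (2002) count partitions by finitely many parallel hyperplanes with learnable offsets. Bounds for Pfaffian or o-minimal activations (Karpinski & Macintyre, 1997; Kratsios et al., 2026) apply only when $S$ has finitely many components. The closest result for infinitely many margins is due to Günaydın & Hieronymi (2011). They prove that every family definable in the real field with a predicate for $q^{\mathbb Z}$ has finite VC dimension, which gives the entries "finite" in Table 1. Our $VCdim_\gamma$ is the VC dimension of a partial concept class in the sense of Alon et al. (2021).

**Linear spaces on a logarithmic scale** Theorem 2.4 is motivated by tropical geometry. Over a non-Archimedean field, the valuations of the vectors in a linear space form a polyhedral complex, and on each cell the coordinates move together in blocks (Speyer, 2008). Archimedean approximations are known for hypersurfaces (Avendaño et al., 2013) and rational curves (Mikhalkin & Rau, 2019). They control every coordinate, with errors that grow with the number of terms or coordinates. By discarding an $\varepsilon$ fraction of the coordinates, we obtain an error independent of dimension.

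**Techniques** Jambulapati et al. (2023) use leverage scores at many scales to sparsify generalized linear models, and their general bound depends on the range of scales. Hamilton & Moitra (2019) compare frames related by rescaling, as Step 2 does, by a different argument. Passing to $Z^t$ is an instance of the standard tensor power trick. The vertex argument in Step 4 is in the spirit of Beck & Fiala (1981).
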